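\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{url}

\newtheorem{definition}{Definition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{example}[definition]{Example}

\newcommand{\pot}{\textsc{POT}}
\newcommand{\Ordo}{\mathcal{O}}
\newcommand{\inc}{{\parallel}}
\newcommand{\dn}{{\downarrow}}
\newcommand{\up}{{\uparrow}}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\Forb}{Forb}

\title[A Faster Algorithm for Partially Ordered Time]{A Faster Algorithm for Partially Ordered Time via Chains and Orthogonal Vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The network consistency problem for the point algebra of partially ordered time (\pot) asks whether $n$ events can be placed in a partial order subject to disjunctive constraints on pairs of events. Eriksson and Lagerkvist solved it in $\Ordo^*((0.2601n)^n)$ time and polynomial space, and later work on spatial reasoning lowered the time to the form $\Ordo^*((cn/\log n)^n)$ by dynamic programming. We give a deterministic algorithm running in $\Ordo^*((n/2^{\varepsilon\sqrt{\log n}})^n)$ time for a constant $\varepsilon>0$. The saving in the base thus exceeds every fixed power of $\log n$. The algorithm combines Dilworth's theorem with a reduction to orthogonal vectors in low dimension, and it uses superexponential space. We also give a second algorithm, which runs in $\Ordo^*((Kn/\log n)^n)$ time for a constant $K$ and uses only polynomial space.
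\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

In \emph{qualitative reasoning} one describes objects in time or space by how they relate to each other, without assigning them coordinates. Well-known formalisms of this kind include Allen's interval algebra, the region connection calculi RCC-5 and RCC-8, and several point algebras; see the survey~\cite{dylla}. The central computational task is to decide whether a given description is consistent.

This paper concerns that task for the \emph{point algebra of partially ordered time} (\pot). Partial orders are the standard model of time in distributed systems, where two events may have no causal connection~\cite{lamport}. Two events stand in one of four basic relations: before ($<$), after ($>$), incomparable ($\inc$), or equal ($=$). An instance lists the permitted relations for each pair of its $n$ variables, and we ask whether some partial order respects all the lists. The problem is NP-complete~\cite{broxvall}, and our aim is to solve it as fast as possible in terms of $n$.

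\subsection*{Related work}
The tractable fragments of \pot{} were classified by Broxvall and Jonsson~\cite{broxvall}. The full problem can be solved in $\Ordo^*((0.368n)^n)$ time by listing ordered partitions~\cite{jl,jlo}.\footnote{$\Ordo^*(\cdot)$ hides factors polynomial in the input size, and $\log$ has base $2$.} Eriksson and Lagerkvist~\cite{el-pot} showed that it suffices to list orderings of pairs of variables. This takes $\Ordo^*(n!/2^{n/2})\subseteq\Ordo^*((0.2601n)^n)$ time and polynomial space. They also gave a single-exponential algorithm for finding solutions of bounded effective width~\cite{el-multi}, and an $\Ordo^*((cn/\log n)^n)$ time algorithm, with $c$ constant, for Allen's algebra~\cite{el-allen}.

Lagerkvist, Groven and Eriksson~\cite{lge} then matched the latter bound asymptotically for RCC-8, by dynamic programming over sets of total orders. Their result applies to \pot: every finite partial order is an inclusion order of regions, so we can read $<$ as ``proper part'' and $\inc$ as ``neither region is part of the other''. To our knowledge this is the best previous time bound for \pot, and that of~\cite{el-pot} is the best previous bound in polynomial space.

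The recent refutations of the exponential-time hypothesis~\cite{anthropic,openai} do not appear to change this. They solve Boolean constraint problems with $M$ variables, scopes of size at most $M^{9/10}$ and total scope size $\Ordo(M)$ in $2^{\Ordo(M/\sqrt{\log M})}$ time~\cite[Theorem~2.2]{kkn}. To compete with the bounds above one would need $M=\Ordo(n\log^{3/2}n)$. We know of no such encoding of \pot; the direct one has $\Theta(n^2)$ variables.

\subsection*{Our contribution}
We prove two bounds. Both hold for all instances of \pot{} and are achieved by deterministic algorithms.
\begin{enumerate}
\item \pot{} is solvable in $\Ordo^*((n/2^{\varepsilon\sqrt{\log n}})^n)$ time for a constant $\varepsilon>0$ (Theorem~\ref{thm:main}). This is faster than $(n/\log^a n)^n$ for every fixed $a$, and it improves the previous bounds by a factor $2^{\Omega(n\sqrt{\log n})}$. The algorithm uses superexponential space.
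\item \pot{} is solvable in $\Ordo^*((Kn/\log n)^n)$ time and polynomial space for a constant $K$ (Theorem~\ref{thm:space}). This improves the theorem of~\cite{el-pot} under its own space restriction.
\end{enumerate}

For the first result we distinguish two kinds of solutions. One with many large antichains can be found by trying few total orders. Any other solution is mostly covered by few chains. In that case we split the variables into an early and a late part, list the solutions of each part, and search for a compatible pair. Compatibility is orthogonality of Boolean vectors of length about $n^2$, which is too long for known algorithms to give the saving we want. Our main step uses the chains to reduce the length to $n^{1+o(1)}$.

Several ingredients come from earlier work. That a total order can be completed greedily is shown in~\cite{el-pot}, and Lemma~\ref{lem:closure} is a version of that fact. Splitting an instance and searching for orthogonal vectors follows Williams~\cite{williams}. For the search we use the algorithm of Abboud, Williams and Yu~\cite{awy}, as derandomized by Chan and Williams~\cite{cw}, and Lemma~\ref{lem:compare} adapts a reduction of Chan~\cite{chan}. Chain partitions have been used in exact algorithms for other poset problems, for instance in~\cite{kt}. The recursion that saves space in our second algorithm is in the style of Gurevich and Shelah~\cite{gs}.

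Section~\ref{sec:prelim} fixes notation, Section~\ref{sec:pot} contains the algorithms, and Section~\ref{sec:conc} discusses open questions.

\section{Preliminaries}\label{sec:prelim}

Let $[t]=\{1,\dots,t\}$, and identify the set of variables $V$ with $[n]$. A \emph{network} $f$ assigns a set $f(x,y)\subseteq\{<,>,\inc,=\}$ to all distinct $x,y\in V$, where $f(y,x)$ is the converse of $f(x,y)$. Any set of constraints can be put in this form in polynomial time. We intersect constraints on the same pair, permit everything on unconstrained pairs, and check constraints on pairs $(x,x)$ directly.

A \emph{preorder} on $S\subseteq V$ is a reflexive and transitive relation $Q\subseteq S^2$. It gives two distinct elements $x,y$ the basic relation $<$ if it contains $(x,y)$ but not $(y,x)$, the relation $>$ in the opposite case, $=$ if it contains both pairs, and $\inc$ if it contains neither. We call $Q$ a \emph{solution on $S$} if this basic relation always belongs to $f(x,y)$.

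\medskip
\noindent\fbox{\parbox{0.96\linewidth}{\textsc{Partially Ordered Time}\\
\textbf{Instance:} A set of variables $V$ and a network $f$ over $V$.\\
\textbf{Question:} Is there a solution on $V$?}}
\medskip

This agrees with the definition in~\cite{el-pot}. A map from $V$ to a partial order induces a preorder, and every preorder arises from the map to its quotient.

The \emph{strict part} of $Q$ consists of the pairs with basic relation $<$. Chains, antichains and linear extensions of $Q$ always refer to its strict part. In particular, a \emph{class} of mutually equal variables is an antichain. When $Q$ is clear we write $\dn r=\{x:(x,r)\in Q\}$ and $\up r=\{x:(r,x)\in Q\}$. The restriction of a relation $Q$ to $W$ is written $Q|_W$.

We use two standard facts about a finite strict partial order. First, if it has no antichain with more than $m$ elements, then it can be partitioned into at most $m$ chains, and a minimum partition can be found in polynomial time~\cite{dilworth,fulkerson}. Second, a linear extension of its restriction to a subset $W$ can be extended to a linear extension of the whole order. Indeed, by transitivity a cycle in the union of the two relations would shorten to a cycle inside $W$.

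Two vectors in $\{0,1\}^d$ are \emph{orthogonal} if they have no $1$ in a common position. We need the following result only in the stated range of $c$.

\begin{theorem}[Chan and Williams~\cite{cw}]\label{thm:ov}
There is a constant $0<\kappa\le1$ with the following property. Given two lists of at most $N$ vectors in $\{0,1\}^d$, where $d\le c\log N$ and $2\le c\le\log N$, one can decide deterministically in $\Ordo(N^{2-\kappa/\log c})$ time whether a vector of the first list is orthogonal to a vector of the second.
\end{theorem}

\section{Partially Ordered Time}\label{sec:pot}

Fix a network $f$ over $V$. We first describe when solutions on two parts of $V$ fit together, and show that chains make this condition simple. We then give the main algorithm, followed by the one that uses polynomial space.

\subsection{Definitions}

We begin with the preorder generated by a total order.

\begin{definition}
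The \emph{closure} $\cl(T)$ of a total order $T$ on $S\subseteq V$ is the smallest preorder $Q$ on $S$ such that, for all distinct $x,y\in S$,
\begin{enumerate}
\item[(C1)] if $x<_Ty$ and $\inc\notin f(x,y)$, then $(x,y)\in Q$, and
\item[(C2)] if $(x,y)\in Q$ and ${<}\notin f(x,y)$, then $(y,x)\in Q$.
\end{enumerate}
\end{definition}

The closure is computed in polynomial time by adding required pairs until none is missing.

\begin{lemma}\label{lem:closure}
If $P$ is a solution on $S$ and $T$ is a linear extension of $P$, then $\cl(T)\subseteq P$ and $\cl(T)$ is a solution on $S$.
\end{lemma}
\begin{proof}
If $x<_Ty$ and $\inc\notin f(x,y)$, then the basic relation of $(x,y)$ in $P$ is neither $>$ nor $\inc$, so $(x,y)\in P$. If $(x,y)\in P$ and ${<}\notin f(x,y)$, then the basic relation is $=$. Thus $P$ satisfies (C1) and (C2), and $\cl(T)\subseteq P$.

Now take distinct $x,y\in S$. If $\cl(T)$ contains neither $(x,y)$ nor $(y,x)$, then $\inc\in f(x,y)$ by (C1). If it contains exactly one of them, say $(x,y)$, then ${<}\in f(x,y)$ by (C2). If it contains both, then so does $P$, and hence ${=}\in f(x,y)$.
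\end{proof}

The next lemma separates the part of a closure that is determined by a subset of the variables.

\begin{lemma}\label{lem:decompose}
Let $T$ be a total order on $S$ and let $W\subseteq S$. With $\dn$ and $\up$ taken in $\cl(T)$,
\[
\cl(T)=\cl(T|_W)\cup\bigcup_{r\in S\setminus W}\dn r\times\up r .
\]
\end{lemma}
\begin{proof}
Let $Q=\cl(T)$ and let $Q'$ be the right-hand side. Call a pair \emph{routed} if it lies in $\dn r\times\up r$ for some $r\in S\setminus W$. Routed pairs belong to $Q$, and $Q|_W$ satisfies (C1) and (C2) for $T|_W$. Hence $Q'\subseteq Q$.

For the converse we check that $Q'$ is a preorder satisfying (C1) and (C2). Every pair of $Q$ with an endpoint outside $W$ is routed, so $Q'$ is reflexive and satisfies (C1). Composing a routed pair with a pair of $Q$, on either side, gives a routed pair. Since $\cl(T|_W)$ is transitive, so is $Q'$. Finally, let $(x,y)\in Q'$ with $x\ne y$ and ${<}\notin f(x,y)$. If $(x,y)\in\cl(T|_W)$, then $(y,x)\in\cl(T|_W)$. If $(x,y)$ is routed through $r$, then $(y,x)\in Q$ puts $x$, $y$ and $r$ in one class, so $(y,x)$ is routed too.
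\end{proof}

We now consider a partition of $V$ into an early part $A$ and a late part $B$.

\begin{definition}
For relations $Q_A\subseteq A^2$ and $Q_B\subseteq B^2$, let
\[
\Forb(Q_A)=\{(y,z)\in B^2:\ \exists(w,u)\in Q_A\text{ with }\inc\notin f(u,y)\text{ and }{<}\notin f(w,z)\}.
\]
Let $Q_A\oplus Q_B$ be the union of $Q_A$, $Q_B$ and
\[
\{(w,z)\in A\times B:\ \exists(w,u)\in Q_A\ \exists(y,z)\in Q_B\text{ with }\inc\notin f(u,y)\}.
\]
We call $Q_A$ and $Q_B$ \emph{compatible} if $\Forb(Q_A)\cap Q_B=\emptyset$.
\end{definition}

Note that $\Forb$ distributes over unions.

\begin{example}
Let $A=\{w,u\}$ and $B=\{y,z\}$. Suppose that $f(w,u)=f(y,z)=\{<,>\}$, $f(u,y)=\{<\}$ and $f(w,z)=\{\inc\}$, with no other constraints. If $Q_A$ places $w$ before $u$, then $\Forb(Q_A)=\{(y,z)\}$, since placing $y$ before $z$ would give $w<u<y<z$. If $Q_A$ places $u$ before $w$, then $\Forb(Q_A)$ is empty.
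\end{example}

\begin{lemma}\label{lem:glue}
Let $Q_A$ and $Q_B$ be solutions on $A$ and $B$.
\begin{enumerate}
\item If they are compatible, then $Q_A\oplus Q_B$ is a solution on $V$.
\item If both are contained in a solution $P$ on $V$ with $P\cap(B\times A)=\emptyset$, then they are compatible and $Q_A\oplus Q_B\subseteq P$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) The relation $Q_A\oplus Q_B$ is a preorder with no pair in $B\times A$, and it restricts to $Q_A$ and $Q_B$. Let $(w,z)\in A\times B$. If this pair belongs to $Q_A\oplus Q_B$, with witnesses $u$ and $y$, then ${<}\in f(w,z)$, since otherwise $(y,z)\in\Forb(Q_A)\cap Q_B$. If it does not, then $\inc\in f(w,z)$, since otherwise $u=w$ and $y=z$ would be witnesses.

(2) Suppose that $(w,u)\in Q_A$, $(y,z)\in Q_B$ and $\inc\notin f(u,y)$. Since $(y,u)\notin P$, we have $(u,y)\in P$, and therefore $(w,z)\in P$. Since $(z,w)\notin P$, it follows that ${<}\in f(w,z)$. This proves both claims.
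\end{proof}

The pairs routed through a single chain form a relation of a classical type~\cite{riguet}. To describe it, we give every $y\in B$ two \emph{tokens} $y^-$ and $y^+$, and let $L=2|B|$.

\begin{definition}
A relation $\Phi\subseteq B^2$ is a \emph{Ferrers relation} if there is a bijection $\alpha$ from the tokens to $[L]$ such that
\[
(y,z)\in\Phi\iff\alpha(y^-)<\alpha(z^+).
\]
We call $\alpha$ a \emph{ranking} of $\Phi$, and $L+1-\alpha$ a \emph{reverse ranking}.
\end{definition}

\begin{lemma}\label{lem:ferrers}
Let $C$ be a chain of a preorder $Q$, and put $Q^C=\bigcup_{r\in C}\dn r\times\up r$. If $Q$ is a preorder on $B$, then $Q^C$ is a Ferrers relation. If $Q$ is a preorder on $A$, then $\Forb(Q^C)$ is a Ferrers relation. In both cases a ranking can be computed in polynomial time.
\end{lemma}
\begin{proof}
Let $h=|C|$. Both relations have the form $\bigcup_{i=1}^hY_i\times Z_i$, where $Y_1\subseteq\dots\subseteq Y_h$ and $Z_1\supseteq\dots\supseteq Z_h$. In the first case, list $C$ in increasing order as $r_1,\dots,r_h$, and take $Y_i=\dn r_i$ and $Z_i=\up r_i$. In the second case, list $C$ in decreasing order and take
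\begin{align*}
Y_i&=\{y\in B:\ \inc\notin f(u,y)\text{ for some }u\in\up r_i\},\\
Z_i&=\{z\in B:\ {<}\notin f(w,z)\text{ for some }w\in\dn r_i\}.
\end{align*}
Give $y^-$ the value $\min\{i:y\in Y_i\}$, or $h+1$ if there is no such $i$. Give $z^+$ the value $\max\{i:z\in Z_i\}$, or $0$ if there is none. Then $(y,z)$ is in the relation exactly when the value of $y^-$ is at most that of $z^+$. We obtain a ranking by sorting the tokens by value, with minus tokens first in case of ties.
\end{proof}

Two Ferrers relations may each contain $\Theta(n^2)$ pairs. We next show that, after a small guess, their disjointness can be verified with far fewer tests. Let $b$ be a positive integer.

\begin{definition}
A \emph{coarsening} is a non-decreasing map $g\colon[L]\to[\lceil2L/b\rceil]$ that takes each value at most $b$ times.
\end{definition}

A coarsening is determined by how often it takes each value. Hence there are at most $(b+1)^{\lceil2L/b\rceil}$ of them.

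\begin{lemma}\label{lem:staircase}
Let $\Psi$ and $\Phi$ be Ferrers relations, let $\alpha$ be a ranking of $\Psi$, and let $\beta$ be a reverse ranking of $\Phi$. Then $\Psi\cap\Phi=\emptyset$ if and only if there are coarsenings $g,g'$ such that $\bar\alpha=g\circ\alpha$ and $\bar\beta=g'\circ\beta$ satisfy the following for every $y\in B$:
\begin{enumerate}
\item[(S1)] $\bar\alpha(y^-)\ge\bar\beta(y^-)$ and $\bar\alpha(y^+)\le\bar\beta(y^+)$, and
\item[(S2)] the sets
\begin{align*}
&\{z:(y,z)\in\Psi\text{ and }\bar\alpha(z^+)=\bar\alpha(y^-)\},\\
&\{z:(y,z)\in\Phi\text{ and }\bar\beta(z^+)=\bar\beta(y^-)\}
\end{align*}
are disjoint.
\end{enumerate}
For any coarsenings, each set in (S2) has at most $b$ elements.
\end{lemma}
\begin{proof}
The last claim holds because at most $b$ tokens share a value of $\bar\alpha$, and likewise for $\bar\beta$.

Suppose that (S1) and (S2) hold and that $(y,z)\in\Psi\cap\Phi$. Then $\alpha(y^-)<\alpha(z^+)$ and $\beta(z^+)<\beta(y^-)$. With (S1) this gives
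\[
\bar\alpha(y^-)\le\bar\alpha(z^+)\le\bar\beta(z^+)\le\bar\beta(y^-)\le\bar\alpha(y^-).
\]
All these values are equal, so $z$ lies in both sets of (S2), a contradiction.

Conversely, suppose that $\Psi\cap\Phi=\emptyset$. Then (S2) holds for all coarsenings, and it remains to arrange (S1). Define a non-decreasing function on $[L]$ by
\[
\sigma(i)=\max\bigl(\{0\}\cup\{\beta(y^-):\alpha(y^-)\le i\}\bigr).
\]
If $\alpha(y^-)\le\alpha(z^+)$, then $(y,z)\in\Psi$, so $(y,z)\notin\Phi$ and $\beta(y^-)<\beta(z^+)$. Thus, for all $y,z\in B$,
\begin{equation}\label{eq:sides}
\beta(y^-)\le\sigma(\alpha(y^-))\qquad\text{and}\qquad\beta(z^+)>\sigma(\alpha(z^+)).
\end{equation}
Put
\[
G(i)=i+\sigma(i),\qquad G'(j)=j+|\{i'\in[L]:\sigma(i')<j\}|.
\]
Both are strictly increasing maps from $[L]$ to $[2L]$, so $g=\lceil G/b\rceil$ and $g'=\lceil G'/b\rceil$ are coarsenings. If $j\le\sigma(i)$, then the set in the definition of $G'(j)$ has at most $i-1$ elements, so $G'(j)<G(i)$. If $j>\sigma(i)$, then it has at least $i$ elements, so $G'(j)>G(i)$. Applying these two observations to~\eqref{eq:sides} yields (S1).
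\end{proof}

\subsection{The algorithm}

Conditions (S1) and (S2) amount to comparisons of integers. We therefore first extend Theorem~\ref{thm:ov} to such comparisons. The proof is Chan's range-tree reduction~\cite{chan}, modified so that it also covers the relation $\ne$.

\begin{lemma}\label{lem:compare}
There is a constant $\delta>0$ with the following property. Let $2\le c\le(\log N)^{1/6}$ and $d\le c\log N$. Suppose that we are given relations $\rho_1,\dots,\rho_d\in\{\le,\ge,\ne\}$ and two lists of at most $N$ vectors in $\mathbb Z^d$ with $\Ordo(\log N)$-bit entries. Then one can decide deterministically in $\Ordo(N^{2-\delta/\log c})$ time whether there are $x$ in the first list and $y$ in the second with $x_j\mathrel{\rho_j}y_j$ for all $j\in[d]$.
\end{lemma}
\begin{proof}
We may assume that $N$ and $c$ exceed suitable constants, since raising $c$ to a constant only affects $\delta$. Put $q=c^4$, where we take $c$ to be an integer by rounding up, and put $\gamma=\kappa/\log(4c^5)\le1/4$.

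\emph{The recursion.} A subproblem consists of two sublists, of total size $s\geq 1$, an index $0\le j\le d$, and a Boolean \emph{tag} for each vector. It asks for a pair that satisfies the first $j$ comparisons and has orthogonal tags. Initially $j=d$ and the tags are empty. A subproblem with $j=0$ is an instance of orthogonal vectors.

For $j>0$, sort the $j$th entries of all the vectors as $v_1\le\dots\le v_s$. Let $p_0=-\infty$ and $p_i=v_{\lceil is/q\rceil}$ for $i\in[q]$. The singletons $\{p_i\}$ and the open intervals $(p_{i-1},p_i)$, for $i\in[q]$, form at most $2q$ disjoint \emph{slabs} that cover all the entries. An open slab contains fewer than $s/q$ entries. We make the following calls, and accept if one of them does.
\begin{enumerate}
\item For each open slab containing an entry, we recurse with index $j$ on the vectors whose $j$th entry is in that slab.
\item We recurse once on all the vectors with index $j-1$, after extending each tag by one bit for each slab $I$. For $x$ in the first list, this bit is $1$ exactly when $x_j\in I$. For $y$ in the second list, it is $0$ exactly when $a\mathrel{\rho_j}y_j$ holds for every integer $a\in I$.
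\end{enumerate}
If the new bits of $x$ and $y$ are orthogonal, then $x_j\mathrel{\rho_j}y_j$. Conversely, suppose that $x_j\mathrel{\rho_j}y_j$. If the two entries lie in the same open slab, then the pair is passed to a call of the first kind. Otherwise all integers in the slab of $x_j$ compare with $y_j$ in the same way, so the new bits are orthogonal. Hence the recursion is correct.

\emph{The cost of one call.} Tags have length at most $2qd$. Consider a call with $j=0$. If $s\ge\sqrt N$, then $2qd\le4c^5\log s$ and $4c^5\le\log s$, so Theorem~\ref{thm:ov} solves it in $\Ordo(s^{2-\gamma})$ time. If $s<\sqrt N$, we test all pairs, of which there are at most $s^2\le N^{1/4}s^{3/2}$. A call with $j>0$ takes $s(\log N)^{\Ordo(1)}$ time apart from its subcalls. Since $s\le2N$, the work in any one call is at most
\[
s^{3/2}\cdot N^{1/2-\gamma}(\log N)^{\Ordo(1)}.
\]

\emph{The total cost.} Give a call of size $s$ the weight $s^{3/2}$, and put $\lambda=1/(1-c^{-2})$. We claim that a call with parameters $j,s$ and all its descendants have total weight at most $(j+1)\lambda^js^{3/2}$. This is clear for $j=0$. For $j>0$, the sizes $s_i$ of the calls of the first kind satisfy $\sum_is_i^{3/2}\le s\sqrt{s/q}=c^{-2}s^{3/2}$. By induction on $j+s$, the total weight divided by $s^{3/2}$ is at most
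\[
1+(j+1)\lambda^jc^{-2}+j\lambda^{j-1}\le(j+1)\lambda^j(c^{-2}+\lambda^{-1})=(j+1)\lambda^j,
\]
as claimed. Since $1-t\ge4^{-t}$ for $0\le t\le1/2$, we have $\lambda^d\le4^{d/c^2}\le N^{2/c}$. The running time is therefore at most $N^{2-\gamma+2/c}(\log N)^{\Ordo(1)}$. As $c$ is large, $2/c\le\gamma/2$. Moreover, $\gamma=\Omega(1/\log\log N)$, so $N^{\gamma/4}$ dominates the logarithmic factor. The time is thus $\Ordo(N^{2-\gamma/4})$, where $\gamma\ge\kappa/(7\log c)$.
\end{proof}

For the rest of this subsection we assume that $n$ exceeds a suitable constant; smaller instances are solved by exhaustive search. We fix
\[
m=2^{\lceil\sqrt{\log n}\,\rceil},\qquad b=m^3,\qquad k=\Bigl\lceil\frac{n}{4m}\Bigr\rceil,\qquad N=\lceil n/4\rceil!\,.
\]
Thus $m=n^{o(1)}$ and $\log N=\Theta(n\log n)$.

\begin{lemma}\label{lem:search}
Suppose that we are given two lists, each containing at most $N$ tuples of $m$ Ferrers relations on $B$, with their rankings. In $N^2/2^{\Omega(n\sqrt{\log n})}$ time one can decide whether there are $(\Psi_1,\dots,\Psi_m)$ in the first list and $(\Phi_1,\dots,\Phi_m)$ in the second such that $\Psi_i\cap\Phi_j=\emptyset$ for all $i,j\in[m]$.
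\end{lemma}
\begin{proof}
Enumerate all choices of two coarsenings $g_{ij},g'_{ij}$ for each $(i,j)\in[m]^2$. Since $L\le2n$, the number of choices is at most
\[
(b+1)^{2m^2(4n/b+1)}=(m^3+1)^{8n/m+2m^2}=2^{\Ordo(n)}.
\]
By Lemma~\ref{lem:staircase}, a pair of tuples is as required exactly when, for some choice, (S1) and (S2) hold for all $i,j\in[m]$ and $y\in B$.

Fix a choice, and fix $i$, $j$ and $y$. Condition (S1) consists of two comparisons, each between a number computed from the first tuple and a number computed from the second. In (S2), the first set depends only on the first tuple and the second set only on the second. Write each set as a sequence of exactly $b$ integers, padding the first with $0$ and the second with $-1$. The sets are disjoint exactly when every entry of the first sequence differs from every entry of the second. These are $b^2$ comparisons of type $\ne$.

Each tuple can thus be turned in polynomial time into a vector with $d=m^2|B|(2+b^2)\le2m^8n$ entries, one for each comparison. For $c=2m^8$ we have $d\le c\log N$ and $c\le(\log N)^{1/6}$. By Lemma~\ref{lem:compare}, the total time over all choices is $2^{\Ordo(n)}N^{2-\delta/\log c}$. Finally, $\log c=\Theta(\sqrt{\log n})$, so $N^{\delta/\log c}=2^{\Omega(n\sqrt{\log n})}$, which absorbs the factor $2^{\Ordo(n)}$.
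\end{proof}

We can now treat the two kinds of solutions from the introduction.

\begin{definition}
A solution on $V$ is \emph{wide} if it has $k$ pairwise disjoint antichains of size $m$, and \emph{narrow} otherwise. It is \emph{minimal} if no solution on $V$ is properly contained in it.
\end{definition}

\begin{lemma}\label{lem:wide}
There is an algorithm running in $n!/2^{\Omega(n\sqrt{\log n})}$ time that accepts only yes-instances, and accepts every instance with a wide solution.
\end{lemma}
\begin{proof}
Enumerate a set $W\subseteq V$ of size $km$, a function $\ell\colon W\to[k]$, and a total order on $V\setminus W$. Sort $W$ by $\ell$, breaking ties by variable number. For every interleaving $T$ of the two orders, accept if $\cl(T)$ is a solution. Only yes-instances are accepted. The number of orders tested is at most
\[
\binom n{km}k^{km}(n-km)!\,2^n=\frac{2^n\,n!\,k^{km}}{(km)!}\le2^n\,n!\Bigl(\frac em\Bigr)^{km}\le2^n\,n!\Bigl(\frac em\Bigr)^{n/4},
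\]
which gives the time bound.

Let $P$ be a wide solution, and let $W$ be the union of the $k$ antichains. A chain meets each antichain at most once, so chains in $W$ have at most $k$ elements. Let $\ell(x)$ be the largest size of a chain in $W$ with top element $x$. Sorting by $\ell$ gives a linear extension of $P|_W$, which extends to a linear extension $T$ of $P$. The algorithm tests $T$ and accepts by Lemma~\ref{lem:closure}.
\end{proof}

\begin{lemma}\label{lem:narrow}
There is an algorithm running in $n!/2^{\Omega(n\sqrt{\log n})}$ time that accepts only yes-instances, and accepts every instance with a narrow minimal solution.
\end{lemma}
\begin{proof}
\emph{The algorithm.} Enumerate a partition $(A,B)$ of $V$ and a set $W\subseteq V$ such that $|A\setminus W|\ge n/4$ and $|B\setminus W|\ge n/4$. Enumerate also total orders $S_A$ on $A\cap W$ and $S_B$ on $B\cap W$.

For every total order $T$ on $A$ that extends $S_A$, put $Q_A=\cl(T)$ in a list $\mathcal L_A$ if it is a solution on $A$ and $A\setminus W$ can be partitioned into $m$ possibly empty chains of $Q_A$. Build $\mathcal L_B$ in the same way. Accept if some $Q_A\in\mathcal L_A$ and $Q_B\in\mathcal L_B$ are compatible. By Lemma~\ref{lem:glue}(1), only yes-instances are accepted.

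\emph{Completeness.} Let $P$ be a narrow minimal solution. Take a maximal family of disjoint antichains of size $m$, and let $W$ be its union. Then $|W|\le(k-1)m<n/4$, and $V\setminus W$ contains no antichain of size $m$. In particular, every class of $P$ has fewer than $m$ elements outside $W$.

Sort the classes of $P$ topologically. Let $A$ be the union of the shortest initial sequence of classes for which $|A\setminus W|\ge n/4$, and let $B=V\setminus A$. Then $P\cap(B\times A)=\emptyset$. Also $|A\setminus W|<n/4+m$, so $|B\setminus W|>n/2-m\ge n/4$.

Choose linear extensions $T_A$ of $P|_A$ and $T_B$ of $P|_B$. By Lemma~\ref{lem:closure}, $Q_A=\cl(T_A)$ and $Q_B=\cl(T_B)$ are solutions on $A$ and $B$ contained in $P$. By Lemma~\ref{lem:glue}, they are compatible, and $Q_A\oplus Q_B$ is a solution contained in $P$. Minimality gives $Q_A\oplus Q_B=P$, so $Q_A=P|_A$ and $Q_B=P|_B$. The required chain partitions therefore exist by Dilworth's theorem. Hence the algorithm accepts when $S_A$ and $S_B$ are the restrictions of $T_A$ and $T_B$.

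\emph{Finding a compatible pair.} Fix $A,B,W,S_A,S_B$, and put $\Psi_0=\Forb(\cl(S_A))$ and $\Phi_0=\cl(S_B)$. By Lemmas~\ref{lem:decompose} and~\ref{lem:ferrers}, for the members of the two lists we can compute decompositions
\[
\Forb(Q_A)=\Psi_0\cup\Psi_1\cup\dots\cup\Psi_m,\qquad Q_B=\Phi_0\cup\Phi_1\cup\dots\cup\Phi_m,
\]
where the relations with positive index are Ferrers relations, one for each chain. The relations $\Psi_0$ and $\Phi_0$ need not be Ferrers relations, but they are the same throughout the lists. Delete every $Q_A$ with $\Forb(Q_A)\cap\Phi_0\ne\emptyset$, and every $Q_B$ with $\Psi_0\cap Q_B\ne\emptyset$. No deleted member belongs to a compatible pair. Two remaining members are compatible exactly when $\Psi_i\cap\Phi_j=\emptyset$ for all $i,j\in[m]$. We cut each list into as few groups of size at most $N$ as possible, and apply Lemma~\ref{lem:search} to every pair of groups.

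\emph{Running time.} The numbers of total orders extending $S_A$ and $S_B$ are
\[
N_A=\frac{|A|!}{|A\cap W|!}\ge|A\setminus W|!\ge N,\qquad N_B=\frac{|B|!}{|B\cap W|!}\ge N.
\]
There are thus at most $4N_AN_B/N^2$ pairs of groups, and the search takes $N_AN_B/2^{\Omega(n\sqrt{\log n})}$ time. This bound also covers building and filtering the lists, because $N_A+N_B\le2N_AN_B/N$. Summing over $S_A$ and $S_B$ replaces $N_AN_B$ by $|A|!\,|B|!\le n!$. There are at most $4^n$ choices of $(A,B,W)$, and this factor is absorbed by the saving.
\end{proof}

The two lemmas together give the main result.

\begin{theorem}\label{thm:main}
There is a constant $\varepsilon>0$ such that \pot{} on $n$ variables can be solved deterministically in time
\[
\Ordo^*\bigl(n!/2^{\varepsilon n\sqrt{\log n}}\bigr)\subseteq\Ordo^*\Bigl(\bigl(n/2^{\varepsilon\sqrt{\log n}}\bigr)^n\Bigr).
\]
\end{theorem}
\begin{proof}
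Run the algorithms of Lemmas~\ref{lem:wide} and~\ref{lem:narrow}, and accept if either accepts. Neither accepts a no-instance. A yes-instance has a minimal solution, which is wide or narrow, so one of the algorithms accepts it.
\end{proof}

\subsection{Polynomial space}

The algorithm of Lemma~\ref{lem:narrow} stores long lists. These can be avoided if we leave only one chain unordered, at the price of a smaller saving. Fix a non-empty set $X\subseteq V$ of size $h$, and a solution $Q_0$ on $V\setminus X$. We insert the elements of $X$ from bottom to top, recording only which variables lie below and above the current one.

\begin{definition}
A \emph{frame} is a pair $(D,U)$ of subsets of $V$ such that
\begin{enumerate}
\item[(F1)] $X\cap D\cap U$ consists of a single variable $x$, called the \emph{centre},
\item[(F2)] for every $(u,v)\in Q_0$, $v\in D$ implies $u\in D$, and $u\in U$ implies $v\in U$,
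\item[(F3)] $\inc\in f(x,v)$ for every $v\notin D\cup U$, and
\item[(F4)] for all distinct $u\in D$ and $v\in U$, we have ${=}\in f(u,v)$ if both lie in $D\cap U$, and ${<}\in f(u,v)$ otherwise.
\end{enumerate}
There is a \emph{step} from a frame $(D,U)$ to a frame $(D',U')$ if
\[
D\subseteq D',\qquad U'\subseteq U,\qquad D\cap U'=\emptyset,\qquad|D'\cap X|=|D\cap X|+1.
\]
A \emph{sweep} is a sequence of frames $(D_1,U_1),\dots,(D_h,U_h)$, each joined to the next by a step, with $|D_i\cap X|=i$ for all $i$.
\end{definition}

\begin{lemma}\label{lem:sweep}
If a sweep exists, then there is a solution on $V$. Conversely, if some solution $P$ on $V$ contains $Q_0$ and has $X$ as a chain, then a sweep exists.
\end{lemma}
\begin{proof}
For the second claim, list $X$ in increasing order as $x_1,\dots,x_h$, and take $(D_i,U_i)=(\dn x_i,\up x_i)$ in $P$. Conditions (F1)--(F3) are immediate. For (F4), a pair $(u,v)\in D_i\times U_i$ belongs to $P$, and $(v,u)\in P$ holds exactly when both variables lie in the class $D_i\cap U_i$ of $x_i$. Consecutive frames are joined by steps because $x_i$ is strictly below $x_{i+1}$.

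For the first claim, take a sweep with centres $x_1,\dots,x_h$. For $i<j$ we have $D_i\cap U_j\subseteq D_{j-1}\cap U_j=\emptyset$. Hence the centres are distinct, and they exhaust $X$. It follows that
\[
Q=Q_0\cup\bigcup_{i=1}^hD_i\times U_i
\]
is reflexive on $V$.

We next show that every frame $(D_i,U_i)$ satisfies (F2) with $Q$ in place of $Q_0$. Let $(u,v)\in D_j\times U_j$. If $v\in D_i$, then $D_i\cap U_j\ne\emptyset$, so $j\le i$ and $u\in D_i$. If $u\in U_i$, then $D_j\cap U_i\ne\emptyset$, so $i\le j$ and $v\in U_i$. Consequently, composing a pair of $D_i\times U_i$ with a pair of $Q$, on either side, gives a pair of $D_i\times U_i$. Since $Q_0$ is transitive, so is $Q$.

It remains to check the constraint on two distinct variables $u,v$. Suppose that $(u,v)\in D_i\times U_i$ for some $i$. By the previous paragraph, $(v,u)\in Q$ holds exactly when $u,v\in D_i\cap U_i$, so the constraint holds by (F4). The case $(v,u)\in D_i\times U_i$ is symmetric. Suppose that neither case occurs for any $i$. If $u,v\notin X$, then $Q$ agrees with $Q_0$ on these variables. Otherwise, say $u=x_i$. Then $u$ and $v$ are incomparable and $v\notin D_i\cup U_i$, so the constraint holds by (F3).
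\end{proof}

\begin{lemma}\label{lem:findsweep}
Whether a sweep exists can be decided in $2^{\Ordo(n)}$ time and polynomial space.
\end{lemma}
\begin{proof}
Try all the at most $16^n$ choices of a first frame $(D,U)$ with $|D\cap X|=1$ and a last frame $(D',U')$ with $|D'\cap X|=h$. We test recursively whether a possibly empty sequence of steps leads from one given frame $(D,U)$ to another frame $(D',U')$.

Reject unless $D\subseteq D'$ and $U'\subseteq U$. Otherwise call $\mu=|D'\setminus D|+|U\setminus U'|\le2n$ the \emph{distance} between the frames. If $\mu=0$, the frames are equal and we accept. Let $\mu>0$. Distances add up along a sequence of steps. In any such sequence, consider the last frame $F$ at distance at most $\mu/2$ from the start. It has a successor $F'$, whose distance to the end is less than $\mu/2$. Each of the $\mu$ changes of membership happens before, during or after the step from $F$ to $F'$, so there are at most $3^\mu$ candidates for $(F,F')$. For each candidate we check that it is a step between frames, and recurse on the two sides.

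The running time satisfies $t(\mu)\le3^\mu\bigl(2t(\lfloor\mu/2\rfloor)+n^{\Ordo(1)}\bigr)$, and hence $t(\mu)\le9^\mu n^{\Ordo(1)}$. The recursion has depth $\Ordo(\log n)$ and uses polynomial space at each level.
\end{proof}

Choosing $X$ to be a longest chain helps in two ways: its elements need not be ordered in advance, and its length limits the number of levels for the other variables.

\begin{theorem}\label{thm:space}
There is a constant $K$ such that \pot{} on $n\ge2$ variables can be solved deterministically in $\Ordo^*((Kn/\log n)^n)$ time and polynomial space.
\end{theorem}
\begin{proof}
Enumerate every non-empty $X\subseteq V$ and every function $\ell\colon V\setminus X\to[h]$, where $h=|X|$. Let $T$ sort $V\setminus X$ by $\ell$, breaking ties by variable number, and put $Q_0=\cl(T)$. Accept if $Q_0$ is a solution on $V\setminus X$ and a sweep exists. By Lemma~\ref{lem:sweep}, only yes-instances are accepted.

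Conversely, let $P$ be a solution on $V$. Let $X$ be a longest chain of $P$, and let $\ell(v)\in[h]$ be the largest size of a chain with top element $v$. Then $T$ is a linear extension of $P|_{V\setminus X}$. By Lemma~\ref{lem:closure}, $Q_0$ is a solution on $V\setminus X$ contained in $P$. By Lemma~\ref{lem:sweep}, the algorithm accepts.

By Lemma~\ref{lem:findsweep}, the algorithm uses polynomial space and $2^{\Ordo(n)}\max_{h\in[n]}h^{n-h}$ time. It suffices to show that $h^{n-h}\le(n/\ln n)^n$. Write $h=sn/\ln n$. The claim is clear if $s\le1$. If $s>1$, then $h\ge\sqrt n$, so $h^h\ge e^{sn/2}$ and
\[
h^{n-h}\le\bigl(se^{-s/2}\,n/\ln n\bigr)^n\le(n/\ln n)^n.\qedhere
\]
\end{proof}

\section{Conclusion and Discussion}\label{sec:conc}

We have lowered the base of the running time for \pot{} from $\Ordo(n/\log n)$ to $n/2^{\Omega(\sqrt{\log n})}$, and we have reached the base $\Ordo(n/\log n)$ in polynomial space. Both improvements are asymptotic, and we have not tried to optimize the constants.

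Our bounds are still of the form $n^{(1-o(1))n}$. Is \pot{} solvable in $n^{(1-\eta)n}$ time for some $\eta>0$? The square root in Theorem~\ref{thm:main} balances a saving of $2^{\Omega(n\log m)}$ for wide solutions against a saving of $2^{\Omega(n\log n/\log m)}$ for narrow ones. The second term comes from Theorem~\ref{thm:ov}, so faster algorithms for orthogonal vectors are one possible route. The techniques of~\cite{anthropic,openai} are another, if transitivity can be verified with sufficiently few constraints. We also do not know whether the time bound of Theorem~\ref{thm:main} is attainable in polynomial space.

Finally, our proofs do not cover RCC-5 or RCC-8. In those calculi an inclusion can force an overlap, which can in turn force another inclusion. The two parts of an instance may then interact repeatedly, and Lemma~\ref{lem:glue} would need a replacement that accounts for this.

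\end{document}
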